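# A SECOND DERIVATIVE SQP METHOD: A SHARP CONDITION FOR FAST LOCAL CONVERGENCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gould and Robinson [*SIAM J. Optim.*, 20 (2010), pp. 2049–2079] showed that a nonmonotone SQP method for the $\ell_1$-penalty function converges rapidly near a minimizer with independent active gradients, strict complementarity, and a positive-definite reduced Hessian. We modify the accelerator step and its safeguards, and obtain the same rates under a single condition on the solution: the reduced Hessians of the Lagrangian, taken over all multipliers regardless of sign, have no common null vector. Suppose that the problem functions are twice continuously differentiable and that the predictor matrices are bounded and uniformly positive definite. If one limit point of the iterates satisfies the condition, then the whole sequence converges to it Q-superlinearly, and Q-quadratically when the second derivatives are Lipschitz continuous. No constraint qualification, strict complementarity, growth condition, or KKT error bound is assumed. The condition is strictly weaker than quadratic growth, and it holds at every stationary point for almost every linear perturbation of the objective. It is sharp in the following sense. If it fails at a feasible local minimizer of the penalty function, then any given deterministic method converges at best linearly on some $C^\infty$ problem whose solution has the same active set and Jacobian rank, and arbitrarily close first and second derivatives.

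**Key words.** nonlinear programming, sequential quadratic programming, $\ell_1$-penalty function, degeneracy, critical multipliers, quadratic convergence

**AMS subject classifications.** 49M37, 65K05, 90C30, 90C55, 90C60

## 1. Introduction.

In [13], Gould and Robinson analyzed a sequential quadratic programming (SQP) method for

$$\underset{x\in\mathbb R^n}{\text{minimize}}\quad \phi(x)=f(x)+\sigma\|[c(x)]^-\|_1. \tag{$\ell_1$-$\sigma$}$$

Here and throughout, $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ are twice continuously differentiable, $\sigma>0$ is fixed, and $[v]^-=\min(0,v)$. The feasible stationary points of $\phi$ are KKT points of

$$\underset{x\in\mathbb R^n}{\text{minimize}}\quad f(x)\quad\text{subject to}\quad c(x)\ge0. \tag{NP}$$

Their method combines a *predictor* step, obtained from a convex quadratic program (QP), with an *accelerator* step that uses second derivatives. Theorems 3.12 and 3.14 of [13] give Q-superlinear convergence, and Q-quadratic convergence for Lipschitz Hessians, once a successful iterate is close to a primal-dual solution $(x^*,y^*)$ with $\|y^*\|_\infty<\sigma$. They make three assumptions at that solution: the active gradients are independent, strict complementarity holds, and the Hessian of the Lagrangian is positive definite on the null space of the active gradients.

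For a modified algorithm, we delete the first two assumptions and weaken the third. We ask only that the reduced Hessians belonging to the various multipliers have no *common* null vector. We call this the joint nonsingularity condition (JNC). Our results are these.

- If a limit point of the iterates satisfies the JNC, then the whole sequence converges to it at the rates of [13] (Theorem 3.8). The limit need not be feasible, isolated, or a minimizer.
- A point at which $\phi$ grows quadratically satisfies the JNC and attracts all nearby starting points (Theorem 3.9). This case includes the hypotheses of [13].
- For almost every linear perturbation of $f$, with the constraints unchanged, every bounded run terminates or converges at these rates (Corollary 3.10).
- At a feasible local minimizer of $\phi$ that violates the JNC, an arbitrarily small perturbation of the first and second derivatives, preserving the active set and the rank, limits any given deterministic method to a linear rate (Theorem 4.1).

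Each iteration in the final phase needs one convex QP, one singular value decomposition, and one linear least-squares solve. It uses $p+1$ Hessians of the Lagrangian, where $p$ is the rank deficiency of the active gradients.

Degenerate problems have been studied extensively. Stabilized SQP was introduced by Wright [26] and further analyzed by Hager [15]. Fernández and Solodov [10] proved fast primal-dual convergence near a multiplier that satisfies the second-order sufficient condition. For equality constraints, Izmailov and Solodov [20] showed that a noncritical multiplier suffices. Globalized methods are given in [12, 27], and an extension to composite problems in [17]. Recently Wu, Wang, and Hu [28] obtained primal Q-quadratic convergence for a corrected stabilized method under the hypotheses of [10, 20]. Anitescu [1, 2] treated quadratic growth together with the Mangasarian–Fromovitz constraint qualification. He obtained linear convergence with convex subproblems, and superlinear convergence with quadratically constrained subproblems that may be nonconvex.

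Each of these second-order hypotheses implies the JNC. Each also yields an error bound in terms of a stationarity residual, which the JNC does not. In Example 3.4 every multiplier is critical and $\phi$ grows more slowly than any power of the distance, yet the JNC holds. Theories that assume an error bound directly, such as [8, 21], are complementary to ours. They cover some cases that we do not, for instance smooth manifolds of minimizers.

Several of our tools are borrowed. Identifying active constraints by a threshold is due to Facchinei, Fischer, and Kanzow [9]. Izmailov and Solodov [19] identified the rank of a degenerate Jacobian from its singular values, and Gauss–Newton steps after identification appear in [5]. Adding equations that express a rank deficiency is the idea of deflation [6, 22]. In the language of singularity theory, the JNC says that a second Thom–Boardman index vanishes [3]. Our nonmonotone phase is a form of the watchdog technique [4]. Without an error bound, however, the usual choice of threshold is unavailable, and Algorithm 2.2 contains a rule that finds a suitable one.

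Section 2 states the algorithm, and section 3 proves the convergence results. Section 4 establishes the sharpness of the JNC. Section 5 discusses cost and errors in the data.

**Notation.** We write $g=\nabla f$, $J$ for the Jacobian of $c$, and $\mathcal L(x,y)=f(x)-y^Tc(x)$. The vector of ones is $\mathbf 1$, an index set used as a subscript selects rows, and unmarked norms are Euclidean. For $v\in\mathbb R^m$ let

$$Y(v)=\{y\in[0,\sigma]^m:\ y_i=0\text{ if }v_i>0,\quad y_i=\sigma\text{ if }v_i<0\}.$$

This is the set of maximizers of $-y^Tv$ over $[0,\sigma]^m$, and the maximum is $\sigma\|[v]^-\|_1$. Hence $\phi(x)\ge\mathcal L(x,y)$ for $y\in[0,\sigma]^m$, with equality when $y\in Y(c(x))$. The map $Y$ has a closed graph, and

$$(y-y')^T(v-v')\le0\quad\text{for } y\in Y(v),\ y'\in Y(v'). \tag{1.1}$$

A point $x$ is *stationary* if $\nabla_x\mathcal L(x,y)=0$ for some $y\in Y(c(x))$. Every local minimizer of $\phi$ is stationary [11, Chapter 14].

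## 2. The algorithm.

As in [14], we compute the predictor without a trust region. Given $x$ and a symmetric matrix $B$, the predictor step $s^{\rm P}$ minimizes

$$M(s)=f(x)+g(x)^Ts+\tfrac12s^TBs+\sigma\|[c(x)+J(x)s]^-\|_1 .$$

The matrix may change at every call, subject to the requirement made in [13].

*Assumption* 2.1. There are constants $0<\lambda\le b$ such that every predictor matrix satisfies $\lambda I\preceq B\preceq bI$.

This assumption is in force from now on. The predictor and its multiplier $y^{\rm P}$ satisfy

$$\nabla_x\mathcal L(x,y^{\rm P})+Bs^{\rm P}=0,\qquad y^{\rm P}\in Y\big(c(x)+J(x)s^{\rm P}\big), \tag{2.1}$$

and strong convexity gives

$$\Delta M\overset{\rm def}=M(0)-M(s^{\rm P})\ge\tfrac12\lambda\|s^{\rm P}\|^2. \tag{2.2}$$

The accelerator step $s^{\rm A}(z,t)$ depends on a point $z$ and a threshold $t>0$. With all functions evaluated at $z$, let

$$\mathcal W=\{i:|c_i|\le t\},\qquad \mathcal N=\{i:c_i<-t\}.$$

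Compute a full singular value decomposition of $J_{\mathcal W}$. Let $\Sigma_1$ be the diagonal matrix of the $r$ singular values that exceed $t$, and let $U_1$ and $V_1$ hold the corresponding left and right singular vectors. The other $n-r$ right singular vectors form the matrix $Z$. The other $p=|\mathcal W|-r$ left singular vectors, padded with zeros to length $m$, are denoted by $u_1,\dots,u_p$. Define $y^0,\dots,y^p\in\mathbb R^m$ by

$$y^0_{\mathcal N}=\sigma\mathbf 1,\qquad y^0_{\mathcal W}=U_1\Sigma_1^{-1}V_1^T\big(g-\sigma J_{\mathcal N}^T\mathbf 1\big),\qquad y^j=y^0+u_j\quad(1\le j\le p), \tag{2.3}$$

with the remaining components of $y^0$ equal to zero. Then $s^{\rm A}(z,t)$ is the minimum-norm solution of

$$\underset{s\in\mathbb R^n}{\text{minimize}}\quad \|c_{\mathcal W}+J_{\mathcal W}s\|^2+\sum_{j=0}^p\big\|Z^T\big(\nabla_x\mathcal L(z,y^j)+\nabla_{xx}\mathcal L(z,y^j)s\big)\big\|^2 . \tag{LSQ}$$

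Empty blocks are omitted, and $Z=I$ if $\mathcal W$ is empty. When $p=0$ and the reduced Hessian is nonsingular, the optimal residual is zero. The step is then the usual equality constrained SQP step with least-squares multipliers.

Accelerator steps are taken in nonmonotone phases. Within a phase, one radius controls the step length, the threshold, and the permitted increase in $\phi$.

**Algorithm 2.1.** Nonmonotone phase $\mathrm{PHASE}(x,\Delta)$.

Set $z_0=x$. For $j=0,1,2,\dots$:

1. Set $\Delta_j=2^{-j}\Delta$ and $t_j=\Delta_j^{1/2}$.
2. Compute a predictor step $s^{\rm P}$ at $z_j$ and the step $s_j=s^{\rm A}(z_j,t_j)$.
3. If $\phi(z_j)>\phi(x)+t_j$, or $\|s^{\rm P}\|>t_j$, or $\|s_j\|>\Delta_j$, return *failure*.
4. Set $z_{j+1}=z_j+s_j$.

A phase that never fails is called *permanent*. The main algorithm first tries a radius suggested by the predictor. It then tries the largest radius from a fixed list that has not already failed nearby. If both phases fail, it backtracks along the predictor, in the manner of Han [16].

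**Algorithm 2.2.** Main algorithm.

Choose $x_0$, $\Delta_{\rm U}>0$, and $\eta,\eta_c\in(0,1)$. Put $R_i=2^{-i}\Delta_{\rm U}$. For $k=0,1,2,\dots$:

1. Compute $s_k^{\rm P}$ and $\Delta M_k$ at $x_k$. Stop if $s_k^{\rm P}=0$.
2. Run $\mathrm{PHASE}(x_k,\|s_k^{\rm P}\|^{1/2})$.
3. Let $i_k$ be the smallest integer $i\ge0$ for which no $l<k$ has both $i_l=i$ and $\|x_l-x_k\|\le R_i/4$. Run $\mathrm{PHASE}(x_k,R_{i_k})$.
4. Let $\alpha_k$ be the largest $\alpha\in\{1,\eta_c,\eta_c^2,\dots\}$ with $\phi(x_k+\alpha s_k^{\rm P})\le\phi(x_k)-\eta\alpha\Delta M_k$. Choose any $x_{k+1}$ with $\phi(x_{k+1})\le\phi(x_k+\alpha_ks^{\rm P}_k)$.

The freedom in step 4 allows one to keep a good point found in a failed phase. If a phase started at $x_K$ is permanent, we continue the sequence of *iterates* by setting $x_{K+j}=z_j$. Only finitely many evaluations precede a permanent phase, so failed phases do not affect the asymptotic rate.

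If the algorithm stops, (2.1) shows that it does so at a stationary point. Otherwise we have the following.

**Lemma 2.1.** *Step 4 of Algorithm 2.2 is well defined, and every limit point of the iterates is stationary.*

*Proof.* By (2.1), $s^{\rm P}$ is bounded when $x$ ranges over a bounded set. On such a set, Taylor's theorem and the convexity of $M(s)-\frac12s^TBs$ give a constant $C>0$ with

$$\phi(x+\alpha s^{\rm P})\le\phi(x)-\alpha\Delta M+C\alpha^2\|s^{\rm P}\|^2\qquad(0\le\alpha\le1).$$

By (2.2), the test in step 4 holds once $\alpha\le(1-\eta)\lambda/(2C)$. Thus $\alpha_k$ exists and is bounded away from zero along bounded subsequences.

Let $\bar x$ be a limit point. If no phase is permanent, then $\phi(x_k)$ decreases to $\phi(\bar x)$. Hence $\alpha_k\Delta M_k\to0$, and $s_k^{\rm P}\to0$ along a subsequence converging to $\bar x$. If a phase is permanent, its predictor steps are bounded by $t_j\to0$. In both cases we pass to the limit in (2.1), using the boundedness and the closed graph of $Y$. ∎

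## 3. Local convergence.

The analysis has three parts. We first bound the predictor near a stationary point. We then show that the accelerator is an accurate step whenever its threshold is small, but large compared with the error. Finally we show that Algorithm 2.2 must find such a threshold.

Let $x^*$ be stationary. Write $J^*=J(x^*)$ and $H(y)=\nabla_{xx}\mathcal L(x^*,y)$, and define

$$\mathcal A=\{i:c_i(x^*)=0\},\qquad\mathcal I=\{i:c_i(x^*)>0\},\qquad\mathcal V=\{i:c_i(x^*)<0\}.$$

We use the nonempty sets

$$\mathcal Y=\{y:\ y_{\mathcal I}=0,\ y_{\mathcal V}=\sigma\mathbf 1,\ \nabla_x\mathcal L(x^*,y)=0\},\qquad\Lambda=\mathcal Y\cap[0,\sigma]^m .$$

The set $\mathcal Y$ is affine, with no sign restriction on $y_{\mathcal A}$. Its direction space is $\operatorname{null}(J_{\mathcal A}^{*T})$, padded with zeros.

**Definition 3.1** (joint nonsingularity condition). *The JNC holds at a stationary point $x^*$ if $d=0$ is the only vector with*

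$$J^*_{\mathcal A}d=0\qquad\text{and}\qquad H(y)d\in\operatorname{range}(J_{\mathcal A}^{*T})\quad\text{for all }y\in\mathcal Y. \tag{3.1}$$

Equivalently, if the columns of $Z^*$ form a basis of $\operatorname{null}(J^*_{\mathcal A})$, the reduced Hessians $Z^{*T}H(y)Z^*$, $y\in\mathcal Y$, have no common nonzero null vector.

**Definition 3.2** (quadratic growth). *Quadratic growth holds at $x^*$ if $\phi(x)\ge\phi(x^*)+\gamma\|x-x^*\|^2$ for some $\gamma>0$ and all $x$ near $x^*$.*

Let $\omega(e)$ be the largest value of $\|\nabla^2u(x)-\nabla^2u(x^*)\|$ over $\|x-x^*\|\le e$ and $u\in\{f,c_1,\dots,c_m\}$. Then $\omega(e)\to0$ as $e\to0$, and $\omega(e)=O(e)$ if the Hessians are locally Lipschitz continuous. Constants in this section depend only on $f$, $c$, $\sigma$, $x^*$, $\lambda$, and $b$.

### 3.1. The joint nonsingularity condition.

We begin by comparing the JNC with the usual hypotheses.

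**Lemma 3.3.** *The JNC holds at a stationary point $x^*$ in each of the following cases:*

(i) *the reduced Hessian is nonsingular for at least one $y\in\mathcal Y$;*

(ii) *for each nonzero $d\in\operatorname{null}(J_{\mathcal A}^*)$ there is a $y\in\mathcal Y$ with $d^TH(y)d\ne0$;*

(iii) *quadratic growth holds.*

*Moreover, quadratic growth holds if some $y^*\in\Lambda$ has a positive-definite reduced Hessian and satisfies $0<y_i^*<\sigma$ for all $i\in\mathcal A$.*

*Proof.* Case (i) is immediate. A vector satisfying (3.1) has

$$d^TH(y)d=0\quad\text{for all }y\in\mathcal Y, \tag{3.2}$$

which gives case (ii).

For case (iii), suppose that $d\neq0$ satisfies (3.1). Taking differences in (3.2) shows that $q=(d^T\nabla^2c_i(x^*)d)_{i\in\mathcal A}$ is orthogonal to $\operatorname{null}(J_{\mathcal A}^{*T})$. Hence $J^*_{\mathcal A}w=-q$ for some $w$. Let $y^*\in\Lambda$ and $x(\tau)=x^*+\tau d+\frac12\tau^2w$. Then

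$$c_{\mathcal A}(x(\tau))=o(\tau^2),\qquad\mathcal L(x(\tau),y^*)=\phi(x^*)+o(\tau^2).$$

Near $x^*$ we have $0\le\phi-\mathcal L(\cdot,y^*)\le\sigma\|c_{\mathcal A}\|_1$. Thus $\phi(x(\tau))=\phi(x^*)+o(\tau^2)$, and quadratic growth fails.

For the last statement, the bounds on $y^*$ give $\phi\ge\mathcal L(\cdot,y^*)+\gamma_0\|c_{\mathcal A}\|_1$ near $x^*$, for some $\gamma_0>0$. If quadratic growth fails, there are points $x_l=x^*+e_ld_l$ with $e_l\downarrow0$, unit vectors $d_l\to d$, and $\phi(x_l)\le\phi(x^*)+o(e_l^2)$. Then $c_{\mathcal A}(x_l)=O(e_l^2)$, so $J^*_{\mathcal A}d=0$. We also get $d^TH(y^*)d\le0$, which is a contradiction. ∎

The last statement covers the hypotheses of [13]. Case (ii) covers the second-order sufficient condition on the critical cone, even when the multiplier may depend on the direction. The JNC is strictly weaker than all three cases.

*Example* 3.4. Let $\psi=\exp\big(-1/(x_1^2+x_2^2+x_3^2)\big)$, extended by zero, and consider

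$$\text{minimize}\quad x_4+\psi\quad\text{subject to}\quad x_4\ge0,\quad x_4-x_1x_2\ge0,\quad x_4-x_1x_3\ge0 .$$

For $\sigma\ge1$ the origin is the unique minimizer of $\phi$, and $\mathcal Y=\{y:y_1+y_2+y_3=1\}$. The reduced Hessian is the Hessian of $x_1(y_2x_2+y_3x_3)$ on $\mathbb R^3$. It is singular for every $y$, so every multiplier is critical. Along the $x_2$-axis, both $\phi$ and the KKT residual for $y=(1,0,0)$ vanish faster than any power of $|x_2|$. The Hessians of $x_1x_2$ and $x_1x_3$ have no common null vector, however, so the JNC holds.

### 3.2. Local properties of the predictor step.

Part (ii) of the next lemma is an error bound of a known type [1, 7]. It is used only in Theorem 3.9.

**Lemma 3.5.** *Let $x^*$ be stationary, let $(s^{\rm P},y^{\rm P})$ be computed at $x$, and put $e=\|x-x^*\|$. As $x\to x^*$,*

(i) *$\|s^{\rm P}\|=O(e)$ and $\operatorname{dist}(y^{\rm P},\Lambda)=O(e)$;*

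(ii) *$e=O(\|s^{\rm P}\|)$ if quadratic growth holds at $x^*$.*

*Proof.* For part (i), write $s=s^{\rm P}$, $y=y^{\rm P}$, and $h=x-x^*$, and fix $y^*\in\Lambda$. Since $c(x)+J(x)s-c(x^*)=J(x)(s+h)+O(e^2)$, inequality (1.1) gives $(y-y^*)^TJ(x)(s+h)\le O(e^2)$. By (2.1),

$$Bs=J(x)^T(y-y^*)-\nabla_x\mathcal L(x,y^*),$$

and the last term is $O(e)$. Multiplying by $(s+h)^T$ yields $\lambda\|s\|^2\le O(e\|s\|+e^2)$. Hence $\|s\|=O(e)$.

It follows that $y\in Y(c(x^*))$ for small $e$, and that $\nabla_x\mathcal L(x^*,y)=O(e)$. Hoffman's lemma [18] bounds the distance to a nonempty polyhedron by a constant times the violation of its defining linear system. It gives $\operatorname{dist}(y,\Lambda)=O(e)$.

Suppose that part (ii) is false. Then there are $x_l\to x^*$, with $e_l=\|x_l-x^*\|>0$, whose predictor pairs $(s_l,y_l)$ satisfy $\|s_l\|=o(e_l)$. Put

$$w_l=x_l+s_l,\qquad h_l=w_l-x^*,\qquad v_l=c(x_l)+J(x_l)s_l=c(w_l)+o(e_l^2).$$

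Pass to a subsequence on which the signs of the components of $v_l$ are constant and $y_l\to\bar y$. Then $\bar y\in Y(v_l)$ for all $l$, and $\nabla_x\mathcal L(x^*,\bar y)=0$. Therefore

$$\phi(w_l)=\mathcal L(w_l,\bar y)+o(e_l^2)\le\phi(x^*)+\tfrac12h_l^TH(\bar y)h_l+o(e_l^2). \tag{3.3}$$

By (2.1), $\nabla_x\mathcal L(w_l,y_l)=o(e_l)$. Multiplying by $h_l^T$ gives

$$h_l^TH(\bar y)h_l=(y_l-\bar y)^TJ(w_l)h_l+o(e_l^2). \tag{3.4}$$

A component $[y_l-\bar y]_i$ can be nonzero only if $[v_l]_i=0$ for all $l$. For such $i$ we have $c_i(x^*)=0$ and $c_i(w_l)=o(e_l^2)$, so $\nabla c_i(w_l)^Th_l=O(e_l^2)$. As $y_l\to\bar y$, the right-hand side of (3.4) is $o(e_l^2)$. Since $\|h_l\|/e_l\to1$, inequality (3.3) contradicts quadratic growth. ∎

### 3.3. Identification and the accelerator step.

We allow errors in the data in the next lemma, for use in section 5. In the present section $\epsilon_1=\epsilon_2=0$.

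**Lemma 3.6.** *Let $x^*$ be a stationary point that satisfies the JNC. There are constants $\bar t>0$ and $\kappa\ge1$ with the following property. Let $0<t\le\bar t$ and $e=\|z-x^*\|\le2t^2$. Suppose that $s=s^{\rm A}(z,t)$ is computed with errors of norm at most $\epsilon_1\le t^2$ in $c$, $g$, and $J$, and at most $\epsilon_2\le t$ in the Hessians of $f$ and the $c_i$. Then $\mathcal W=\mathcal A$, $\mathcal N=\mathcal V$, $r=\operatorname{rank}J^*_{\mathcal A}$, and*

$$\|z+s-x^*\|\le\kappa\big(e+\omega(e)+\epsilon_2\big)e+\kappa\epsilon_1\le\tfrac12e+\kappa\epsilon_1. \tag{3.5}$$

*Proof.* In this proof $c$, $g$, and $J$ denote the data supplied at $z$. Put $\theta=e+\epsilon_1\le3t^2$. These data are within $O(\theta)$ of their values at $x^*$, and so are the singular values of $J_{\mathcal A}$. For small $t$, the quantities that vanish at $x^*$ are therefore below $t$ in absolute value, and the others are above $t$. This proves the claims about $\mathcal W$, $\mathcal N$, and $r$. It also shows that $\Sigma_1^{-1}$ and the $y^j$ are bounded, and that

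$$J^*_{\mathcal A}Z=O(\theta),\qquad J^{*T}u_j=O(\theta)\quad(1\le j\le p). \tag{3.6}$$

We next estimate the residual of (LSQ) at $s^*=x^*-z$. Fix $y^*\in\Lambda$. By (2.3) and (3.6),

$$g-J^Ty^0=ZZ^T\big(g-\sigma J_{\mathcal V}^T\mathbf 1\big)=ZZ^TJ_{\mathcal A}^{*T}y^*_{\mathcal A}+O(\theta)=O(\theta).$$

Together with (3.6), this gives

$$\nabla_x\mathcal L(x^*,y^j)=O(\theta)\qquad(0\le j\le p). \tag{3.7}$$

The vector in (3.7) equals $J_{\mathcal A}^{*T}(y^*-y^j)_{\mathcal A}$, so it lies in the range of the fixed matrix $J_{\mathcal A}^{*T}$. It can thus be written as $J_{\mathcal A}^{*T}v_j$ with $v_j=O(\theta)$. Using (3.6) again,

$$Z^T\nabla_x\mathcal L(x^*,y^j)=(J^*_{\mathcal A}Z)^Tv_j=O(\theta^2).$$

By Taylor's theorem, the $j$th residual in the sum in (LSQ), evaluated at $s^*$, differs from this vector by $O((\omega(e)+\epsilon_2)e+\epsilon_1)$. Also $c_{\mathcal A}+J_{\mathcal A}s^*=O(e^2+\epsilon_1)$. If the objective of (LSQ) is written as $\|Ks+a\|^2$, we have shown that

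$$\|Ks^*+a\|=O\big((e+\omega(e)+\epsilon_2)e+\epsilon_1\big). \tag{3.8}$$

We claim that $\|Kd\|\ge\mu\|d\|$ for all $d$, with a fixed $\mu>0$, once $\bar t$ is small. Otherwise there is a sequence of admissible data with $t\to0$, together with unit vectors $d$ such that $Kd\to0$. Pass to a subsequence on which $d$, $Z$, $y^0$, and the $u_j$ converge, and mark the limits with bars. By (3.6) and a dimension count, $\bar Z$ is an orthonormal basis of $\operatorname{null}(J^*_{\mathcal A})$, and the $\bar u_j$ form a basis of the direction space of $\mathcal Y$. By (3.7), $\bar y^0\in\mathcal Y$. Hence $\mathcal Y$ is the affine hull of $\bar y^0,\dots,\bar y^p$. In the limit,

$$J^*_{\mathcal A}\bar d=0,\qquad\bar Z^TH(\bar y^j)\bar d=0\quad(0\le j\le p).$$

Since $H$ is affine in $y$, the unit vector $\bar d$ satisfies (3.1). This contradicts the JNC and proves the claim.

Because $s$ solves (LSQ),

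$$\mu\|s-s^*\|\le\|Ks+a\|+\|Ks^*+a\|\le2\|Ks^*+a\|.$$

With (3.8), this gives the first inequality in (3.5). The second follows after reducing $\bar t$. ∎

**Lemma 3.7.** *Let $x^*$ be a stationary point that satisfies the JNC. There is a $\bar\Delta>0$ such that, if*

$$0<\Delta\le\bar\Delta,\qquad\|x-x^*\|\le\Delta/2,\qquad\phi(x)\ge\phi(x^*),$$

*then $\mathrm{PHASE}(x,\Delta)$ is permanent and its points converge to $x^*$.*

*Proof.* By Lemma 3.5(i) and the local Lipschitz continuity of $\phi$, there is a $C$ such that $\|s^{\rm P}\|$ and $|\phi(z)-\phi(x^*)|$ are at most $C\|z-x^*\|$ at all $z$ near $x^*$. Choose $\bar\Delta\le\bar t^{\,2}$ so that these bounds hold for $\|z-x^*\|\le\bar\Delta$, and so that $C\bar\Delta^{1/2}\le1$.

Suppose that $e_j=\|z_j-x^*\|\le\Delta_j/2$, as is true for $j=0$. Then $Ce_j\le t_j$. Hence $\|s^{\rm P}\|\le t_j$ and $\phi(z_j)\le\phi(x^*)+t_j\le\phi(x)+t_j$. Lemma 3.6 gives $\|z_j+s_j-x^*\|\le e_j/2$, and so $\|s_j\|\le\frac32e_j\le\Delta_j$. The phase therefore continues, and $e_{j+1}\le\Delta_{j+1}/2$. The result follows by induction. ∎

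### 3.4. Local convergence with an (LSQ) step.

We now prove the main result.

**Theorem 3.8** ((LSQ) convergence result). *Let $f$ and $c$ be twice continuously differentiable, let $\sigma>0$, and let Assumption 2.1 hold. Suppose that Algorithm 2.2 does not stop, and that its iterates have a limit point $x^*$ at which the JNC holds. Then some phase is permanent, the whole sequence converges to $x^*$, and $e_k=\|x_k-x^*\|$ satisfies*

$$e_{k+1}=O\big((e_k+\omega(e_k))e_k\big),\qquad\operatorname{dist}(y_k^{\rm P},\Lambda)=O(e_k). \tag{3.9}$$

*Thus $x_k\to x^*$ Q-superlinearly and $\operatorname{dist}(y^{\rm P}_k,\Lambda)\to0$ R-superlinearly. If the Hessians of $f$ and the $c_i$ are Lipschitz continuous near $x^*$, these rates are Q-quadratic and R-quadratic.*

*Proof.* The point $x^*$ is stationary by Lemma 2.1. Suppose that every phase fails. Then $\phi(x_k)$ is decreasing, so $\phi(x_k)\ge\phi(x^*)$ for all $k$. Choose an integer $\nu\ge0$ with $R_\nu\le\bar\Delta$. By Lemma 3.7,

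$$\text{no index } l \text{ satisfies both }\ i_l=\nu\ \text{ and }\ \|x_l-x^*\|\le R_\nu/2. \tag{3.10}$$

Let $\mathcal K=\{k:\|x_k-x^*\|\le R_\nu/8\}$, which is an infinite set, and take $k\in\mathcal K$. By (3.10), $i_k\ne\nu$. If $i_k>\nu$, the rule in step 3 provides an $l<k$ with $i_l=\nu$ and $\|x_l-x_k\|\le R_\nu/4$. This also contradicts (3.10). Hence $i_k<\nu$.

Now let $l<k$ both belong to $\mathcal K$. Then $\|x_l-x_k\|\le R_\nu/4\le R_{i_l}/4$, so step 3 forces $i_k\ne i_l$. Therefore $\mathcal K$ has at most $\nu$ elements, a contradiction.

Some phase is thus permanent. Its steps satisfy $\|s_j\|\le2^{-j}\Delta$, so its points converge, and the limit must be $x^*$. Summing the steps gives

$$\|z_j-x^*\|\le2\Delta_j=2t_j^2 .$$

Since $t_j\to0$, Lemma 3.6 applies for all large $j$ and yields the first estimate in (3.9). The second is Lemma 3.5(i). ∎

Stationary points may accumulate at a point that satisfies the JNC, which is why Theorem 3.8 is stated for limit points. Under quadratic growth we also obtain a neighborhood of attraction, as in [13], with no condition on a multiplier estimate.

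**Theorem 3.9** (attraction under quadratic growth). *Let $f$ and $c$ be twice continuously differentiable, let Assumption 2.1 hold, and let quadratic growth hold at $x^*$. There is a $\delta>0$ with the following property. If step 1 of Algorithm 2.2 is reached with $0<\|x_k-x^*\|<\delta$, then the phase in step 2 is permanent and the conclusions of Theorem 3.8 hold.*

*Proof.* The point $x^*$ is stationary, and it satisfies the JNC by Lemma 3.3. By Lemma 3.5, $\|s_k^{\rm P}\|$ lies between two fixed positive multiples of $\|x_k-x^*\|$. For small $\delta$, the radius $\Delta=\|s^{\rm P}_k\|^{1/2}$ therefore satisfies $2\|x_k-x^*\|\le\Delta\le\bar\Delta$. Also $\phi(x_k)\ge\phi(x^*)$. Apply Lemma 3.7 and then Theorem 3.8. ∎

Spingarn and Rockafellar [25] used Sard's theorem to show that the classical hypotheses hold generically when sufficiently smooth constraints are perturbed along with the objective. Because the JNC ignores the signs of the multipliers, the same device works here for fixed $C^2$ constraints, however degenerate they are.

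**Corollary 3.10.** *Let $f$ and $c$ be twice continuously differentiable and let $\sigma>0$. For almost every $v\in\mathbb R^n$, every stationary point of the problem with objective $f(x)+v^Tx$ satisfies the JNC. For such $v$, and under Assumption 2.1, every run of Algorithm 2.2 with bounded iterates either stops at a stationary point or converges to one at the rates of Theorem 3.8.*

*Proof.* Let $\mathcal B$ and $\mathcal C$ be disjoint subsets of $\{1,\dots,m\}$. The set

$$\mathcal M_{\mathcal B}=\{x:\ c_{\mathcal B}(x)=0,\ J_{\mathcal B}(x)\text{ has full row rank}\}$$

is empty or is a $C^2$ manifold of dimension $n-|\mathcal B|$. Define

$$\Psi:\mathcal M_{\mathcal B}\times\mathbb R^{|\mathcal B|}\to\mathbb R^n,\qquad\Psi(x,\pi)=J_{\mathcal B}(x)^T\pi+\sigma J_{\mathcal C}(x)^T\mathbf 1-g(x).$$

By Sard's theorem [24], the critical values of a $C^1$ map between manifolds of equal dimension have measure zero. Hence almost every $v$ is a regular value of $\Psi$ for all of the finitely many pairs $(\mathcal B,\mathcal C)$.

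Fix such a $v$ and a stationary point $x^*$ of the perturbed problem. Take $\mathcal C=\mathcal V$, and let $\mathcal B\subseteq\mathcal A$ index a basis of the row space of $J^*_{\mathcal A}$. Then $\Psi(x^*,\pi)=v$ for some $\pi$. The vector $y$ that equals $\pi$ on $\mathcal B$, $\sigma$ on $\mathcal V$, and zero elsewhere belongs to $\mathcal Y$. By regularity, the map $(d,\xi)\mapsto J_{\mathcal B}^{*T}\xi-H(y)d$ is injective on $\operatorname{null}(J^*_{\mathcal B})\times\mathbb R^{|\mathcal B|}$. Since $J^*_{\mathcal A}$ and $J^*_{\mathcal B}$ have the same row space, (3.1) forces $d=0$. The last statement follows from Lemma 2.1 and Theorem 3.8. ∎

## 4. Sharpness of the joint nonsingularity condition.

In this section a *deterministic method* is any rule that, from a given point $z_1$, chooses each $z_k$ using only the germs of the problem functions at $z_1,\dots,z_{k-1}$. Such a method may use derivatives of every order and unlimited memory. Its iterates are counted among the points $z_k$.

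The next proof shows that a failure of the JNC leaves room for an arbitrary one-dimensional problem. The hard one-dimensional problem is then built by a resisting oracle, as in [23].

**Theorem 4.1.** *Let $x^*$ be a feasible local minimizer of $\phi$ at which the JNC fails, and let $\varepsilon>0$. There are a neighborhood $\mathcal U$ of $x^*$ and a number $\rho>0$ such that, for every deterministic method, there exist $C^\infty$ functions $\hat f,\hat c$ and a point $\hat x\in\mathcal U$ with the following properties:*

(i) *$\|\hat x-x^*\|\le\varepsilon$, and the values, gradients, and Hessians of $\hat f,\hat c$ at $\hat x$ are within $\varepsilon$ of those of $f,c$ at $x^*$;*

(ii) *$\hat x$ is feasible, its active set is $\mathcal A$, and its active Jacobian has the same rank as $J^*_{\mathcal A}$;*

(iii) *$\hat x$ minimizes $\hat\phi=\hat f+\sigma\|[\hat c]^-\|_1$ over $\mathcal U$ and is its only stationary point in $\mathcal U$;*

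(iv) *the method, applied to $\hat f$ and $\hat c$, generates points with $\|z_k-\hat x\|\ge\rho\,3^{-k}$ for all $k\ge1$.*

*Proof.* We may assume that $x^*=0$ and $f(0)=0$. Write $A=J^*_{\mathcal A}$, let $d$ be a unit vector satisfying (3.1), and fix a small $\delta\in(0,1)$.

*Step 1: a decomposition of the second derivative.* Put

$$\bar f=(1-\delta)f+\tfrac12\delta\sigma\mathbf 1^Tc_{\mathcal A},\qquad F=(\bar f,c_{\mathcal A}).$$

Near the origin, local minimality gives

$$\bar f+\sigma\|[c_{\mathcal A}]^-\|_1=(1-\delta)\phi+\tfrac12\delta\sigma\|c_{\mathcal A}\|_1\ge\tfrac12\delta\sigma\|c_{\mathcal A}\|_1. \tag{4.1}$$

Let $F'$ and $F''$ denote derivatives at the origin. Since $\nabla\bar f(0)\in\operatorname{range}(A^T)$, we have $\operatorname{null}(F')=\operatorname{null}(A)$. The left null space of $F'$ is spanned by the vectors

$$\ell(y)=\big(1,\,-(1-\delta)y_{\mathcal A}-\tfrac12\delta\sigma\mathbf 1\big),\qquad y\in\mathcal Y,$$

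and $\ell(y)^TF=(1-\delta)\mathcal L(\cdot,y)$. Thus (3.1) says that $F''[d,h]\in\operatorname{range}(F')$ for all $h\in\operatorname{null}(A)$.

Choose a linear map $T:\mathbb R^n\to d^\perp$ with $F'Th=F''[d,h]$ on $\operatorname{null}(A)$. Its values may be taken in $d^\perp$ because $F'd=0$. The map $h\mapsto F''[d,h]-F'Th$ vanishes on $\operatorname{null}(A)$, so there is a matrix $N$ with

$$F''[d,h]=F'Th+NAh\qquad\text{for all }h\in\mathbb R^n. \tag{4.2}$$

*Step 2: a family of problems.* For $x=\tau d+u$ with $u\in d^\perp$, let

$$w=u+\tau Tu+\tfrac12\tau^2Td\ \in d^\perp.$$

Then $(\tau,w)$ are smooth coordinates near the origin. Write $F'w+\frac12F''[w,w]=(q_0(w),q(w))$, where $q_0$ is scalar. Given $\psi\in C^\infty(\mathbb R)$, define on $\mathbb R^n$

$$\begin{pmatrix}\hat f\\ \hat c_{\mathcal A}\end{pmatrix}=\begin{pmatrix}q_0(w)+\delta\|w\|^2+\psi(\tau)\\ q(w)\end{pmatrix}+\tau Nq(w), \tag{4.3}$$

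and let $\hat c_{\mathcal I}$ be the second-order Taylor polynomial of $c_{\mathcal I}$. By (4.2), the right-hand side of (4.3), without the terms $\delta\|w\|^2+\psi(\tau)$, agrees with $F$ to second order at the origin.

Inequality (4.1) and Taylor's theorem give

$$q_0(w)+\sigma\|[q(w)]^-\|_1\ge\tfrac12\delta\sigma\|q(w)\|_1-o(\|w\|^2).$$

The last term of (4.3) changes $\hat\phi$ by $O(|\tau|\,\|q(w)\|)$. Hence there is a bounded open coordinate neighborhood $\mathcal U$, independent of $\psi$, on which $\hat c_{\mathcal I}>0$ and

$$\hat\phi-\psi(\tau)\ge\tfrac14\delta\sigma\|q(w)\|_1+\tfrac12\delta\|w\|^2, \tag{4.4}$$

with equality when $w=0$.

*Step 3: the stationary points.* Consider a stationary point of $\hat\phi$ in $\mathcal U$, with multiplier $y$. For fixed $\tau$ and $y$, the function $\hat f-y_{\mathcal A}^T\hat c_{\mathcal A}-\psi(\tau)$ has the form

$$G(w)=q_0(w)-\pi^Tq(w)+\delta\|w\|^2=a^Tw+\tfrac12w^TSw .$$

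Here $\pi$ and the symmetric operator $S$ on $d^\perp$ are bounded independently of $\psi$, and

$$a=\nabla\bar f(0)-A^T\pi\in\operatorname{range}(A^T)\subseteq d^\perp .$$

At the stationary point $a+Sw=0$. Thus $a=O(\|w\|)$ and

$$\hat\phi-\psi(\tau)=G(w)=\tfrac12a^Tw=O(\|w\|^2).$$

By (4.4), $q(w)=O(\|w\|^2)$, and so $Aw=O(\|w\|^2)$. Writing $a=A^Tv$ with $v=O(\|w\|)$, we find that $G(w)=\frac12v^TAw=O(\|w\|^3)$. After shrinking $\mathcal U$, independently of $\psi$, this contradicts (4.4) unless $w=0$.

On the curve $w=0$ the Lagrangian equals $\psi(\tau)$. Every stationary point in $\mathcal U$ therefore has $w=0$ and $\psi'(\tau)=0$.

*Step 4: the choice of $\psi$.* Choose $\rho>0$ so that the arc $\{w=0,\ |\tau|\le\rho\}$ through the origin lies in $\mathcal U$, and put $P_0=[-\rho,\rho]$. We construct nested closed intervals $P_k$ and functions $\beta_k$, and set $\psi=-\sum_{k\ge1}\beta_k$.

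Suppose that the method has chosen $z_k$, and let $\tau_k=d^Tz_k$. Let $P_k$ be the left or the right closed third of $P_{k-1}$, chosen so that

$$\operatorname{dist}(\tau_k,P_k)\ge\tfrac16|P_{k-1}|=\rho\,3^{-k}. \tag{4.5}$$

Choose a bounded open interval $O_k\supset P_{k-1}$ whose closure contains none of $\tau_1,\dots,\tau_{k-1}$. This is possible by (4.5). For $k=1$ we also require that $O_1$ contain $d^Tx$ for all $x\in\mathcal U$. Let $\beta_k\in C^\infty(\mathbb R)$ vanish outside $O_k$ and be constant on $P_k$, with $\beta_k'>0$ on the part of $O_k$ to the left of $P_k$, and $\beta_k'<0$ on the part to the right. Scale it so that its derivatives of orders $0,\dots,k+2$ are bounded by $2^{-k}\delta$. Answer the query at $z_k$ using $-\sum_{l\le k}\beta_l$ in place of $\psi$.

The series for $\psi$ converges together with all its derivatives. For $l>k$ the functions $\beta_l$ can be taken to vanish on one common neighborhood of $\tau_k$, by choosing the intervals $O_l$ nested. The answers given are then the germs of the final problem.

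Let $\hat\tau$ be the point common to all $P_k$, and let $\tau\in O_1$ with $\tau<\hat\tau$. Then $\beta_k'(\tau)\ge0$ for every $k$. The inequality is strict for the first $k\ge1$ with $\tau\notin P_k$, so $\psi'(\tau)<0$. Similarly $\psi'(\tau)>0$ for $\tau\in O_1$ with $\tau>\hat\tau$.

Let $\hat x\in\mathcal U$ have coordinates $(\hat\tau,0)$. Property (iii) follows from (4.4) and Step 3, and property (iv) follows from (4.5). The active Jacobian at $\hat x$ is $(I+\hat\tau N_1)Aw'(\hat x)$, where $N_1$ is the lower block of $N$. Since $w'(\hat x)$ maps onto $d^\perp$ and $Ad=0$, property (ii) holds for small $\rho$. Finally, $\psi$, $\psi'$, and $\psi''$ are bounded by $\delta$. By Step 2, property (i) holds if first $\delta$ and then $\rho$ are small enough. Neither choice depends on the method. ∎

In contrast, if the JNC holds at $x^*$, it also holds at every stationary point that satisfies (i) and (ii) with $\varepsilon$ small. Indeed, when the rank is fixed, $\operatorname{null}(J^*_{\mathcal A})$ and $\mathcal Y$ vary continuously with the data, so a limit of unit vectors satisfying (3.1) again satisfies (3.1).

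For feasible local minimizers of $\phi$, the JNC is therefore the exact requirement for superlinear convergence that persists under such perturbations. Theorem 4.1 does not exclude fast convergence on an individual problem that violates the JNC.

## 5. Practical issues concerning cost and accuracy.

Problem (LSQ) has $n$ unknowns and $|\mathcal W|+(p+1)(n-r)$ residuals. With independent active gradients, $p=0$ in the final iterations, and one Hessian of the Lagrangian suffices. Step 3 of Algorithm 2.2 stores one point per outer iteration. We have not bounded the total work spent in failed phases, and we report no numerical experiments.

The accelerator step also tolerates errors in the data. The following statement concerns the step with a fixed threshold, without the tests of Algorithm 2.1.

**Proposition 5.1.** *Let $x^*$ be a stationary point that satisfies the JNC, and let $\bar t$ and $\kappa$ be as in Lemma 3.6. Let $0<t\le\bar t$ and $\|z_0-x^*\|\le2t^2$. Suppose that $z_{j+1}=z_j+s^{\rm A}(z_j,t)$ is computed with errors bounded as in that lemma, where $\epsilon_1\le t^2/\kappa$ and $\epsilon_2\le t$. Then (3.5) holds at every step, and*

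$$\limsup_{j\to\infty}\|z_j-x^*\|\le2\kappa\epsilon_1 .$$

*Proof.* If $e_j=\|z_j-x^*\|\le2t^2$, then (3.5) gives $e_{j+1}\le\frac12e_j+\kappa\epsilon_1\le2t^2$. Both claims follow by induction. ∎

The minimizers of a perturbed problem can be much less accurate than this. Take $f(x)=c(x)=-x^2$ on $\mathbb R$ with $\sigma>1$, so that the JNC holds at $x^*=0$. Adding $\epsilon>0$ to $c$ moves the minimizers of $\phi$ to $\pm\sqrt\epsilon$.

## 6. Conclusions.

Gould and Robinson [13] proved superlinear and quadratic convergence under linear independence, strict complementarity, and second-order sufficiency. We have shown that a method with a least-squares accelerator and a revised nonmonotone strategy attains the same rates at every limit point where the reduced Hessians have no common null vector. This condition is implied by quadratic growth, does not require an error bound for the KKT residual, and holds at all stationary points for almost every linear perturbation of the objective.

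By Theorem 4.1, no weaker condition on the first two derivatives at a feasible minimizer can guarantee superlinear convergence of a deterministic method, if the condition is to be stable under perturbations that preserve the active set and the rank. Like the method of [13], ours is guaranteed only to find stationary points, which need not be minimizers.
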